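\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathcal{T}}

\title{Fixed Points and Affinity Advantage:\\ A Contraction Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inter-generational model of meritocratic college admissions due to Pokharel, Sen, Das and Ziani. Their main theorem says that any affinity advantage for the leading group, however small, drives the mean dynamics to a unique fixed point at which the groups remain apart. It also identifies the threshold at which the trailing group loses all access to college. We give a short proof of the full theorem. The key observation, which takes one chain of two inequalities, is that the admissions rule does not increase distances in the maximum norm. The dynamics are therefore a contraction, and existence, uniqueness and convergence follow together, on both sides of the threshold. The argument also gives a geometric rate, and it extends to the setting where rejected high types can keep their type.
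\end{abstract}

\section{Introduction}\label{sec:intro}

Selection into a scarce program shapes the pool from which the next generation is selected. A rule that treats two groups alike in every round may therefore still leave them unequal in the long run. \citet{pokharel2025} make this precise in a model of college admissions where rejected members of the leading group succeed with a small extra probability $\epsilon$, called the \textbf{affinity advantage}. Their main result (Theorem~4 of their paper) shows that in the mean dynamics an initial lead becomes permanent, and describes the resulting fixed point for every $\epsilon$.

The admissions rule has one formula when seats are scarce and another when they are abundant, and a trajectory can pass from one regime to the other. Much of the original proof is spent following these passages. We ask: \emph{can the long-term behavior be determined without knowing which regime the system is in?}

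It can. The number of seats is fixed, so a seat gained by one group is a seat lost by the other, and we may measure a change in admissions in whichever group is more convenient. For the right choice of group, the change in overall competition has a favorable sign and can be dropped. What remains is an affine function with slope at most one.

\paragraph{Paper Structure} We proceed in three parts:
\begin{enumerate}[label=\alph*)]
\item Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} recalls the model.
\item Section~\ref{sec:results} states the distance estimate and the main theorem. Their complete proofs are in Appendix~\ref{app:theory}. The only outside result used is Banach's fixed point theorem.
\item Section~\ref{sec:richer} treats more general type transitions and solves for the fixed point. The main proof does not depend on it.
\end{enumerate}

\section{Background and related work}\label{sec:background}

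\paragraph{Stochastic Meritocracies.} The model and the statement of Theorem~\ref{thm:main} are due to \citet{pokharel2025}, and theirs is the only earlier proof we know. It consists of a claim and four lemmas. Above the threshold, it treats starting points in the two regimes separately. Below the threshold, it builds an invariant polygon, applies Brouwer's theorem, argues uniqueness from a quadratic equation, and follows trajectories through three regions of the state space. Our Lemma~\ref{lem:key} replaces all of these steps. We keep their direct check of the over-subscribed fixed point, and their way of turning a bound on the leading group into a bound on the separation.

\paragraph{Contraction in Long-term Fairness.} Contraction is a familiar tool in this area. \citet{mouzannar2019} assume that qualification dynamics are contractive and deduce social equality from Banach's theorem. \citet{zhang2020} note that a Lipschitz constant below one gives a unique, attracting equilibrium in their model. \citet{perdomo2020} use contraction to prove that repeated retraining converges when the data respond weakly enough to the deployed model. These works obtain contraction from an added hypothesis. Our contribution is to show that in the present model it always holds.

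\section{Model}\label{sec:model}

We follow \citet{pokharel2025}. There are two groups $A$ and $B$ of equal size, whose members have either \emph{high} or \emph{low} type. A state is a point $x=(x_A,x_B)\in[0,1]^2$, where $x_i$ is the fraction of group $i$ with high type. Its \emph{total} is $s=x_A+x_B$ and its \emph{separation} is $|x_A-x_B|$. A college admits a fraction $\alpha\in(0,\frac12)$ of the whole population. The state is \emph{over-subscribed} if $s\ge2\alpha$ and \emph{under-subscribed} otherwise. Throughout, $\|\cdot\|$ is the maximum norm.

\subsection*{Selection Rule}

The college fills every seat, takes high types first, and admits candidates of a given type at the same rate in both groups.

\begin{defn}[Allocation Rule]
At a state $x$ with total $s$, the admitted fraction of group $i$ is $a_i(x)=g_s(x_i)$, where
\begin{equation}\label{eq:g}
g_s(u)=
\begin{cases}
\dfrac{2\alpha}{s}\,u, & s\ge 2\alpha,\\[2ex]
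u+\dfrac{2\alpha-s}{2-s}\,(1-u)\;=\;1-\dfrac{2-2\alpha}{2-s}\,(1-u), & s<2\alpha.
\end{cases}
\end{equation}
We write $a=(a_A,a_B)$ and omit the argument when the state is clear.
\end{defn}

\noindent Three properties can be read off from \eqref{eq:g}:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item \textbf{Capacity is fixed.} We have $a_A,a_B\ge0$ and $a_A+a_B=2\alpha$.
\item \textbf{Slopes are at most one.} For fixed $s$, the function $g_s$ is affine with slope in $(0,1]$.
\item \textbf{Competition hurts.} For fixed $u\in[0,1]$, the value $g_s(u)$ is non-increasing in $s$. Indeed, this holds for each branch, and both branches equal $u$ at $s=2\alpha$.
\end{enumerate}

\subsection*{Type Transitions}

An admitted individual has high type in the next generation with probability $p\in(0,1)$. For a rejected individual, this probability is $\epsilon\in(0,1]$ in the group that currently has more high types, and $0$ in the other group.\footnote{This is the Affinity Advantage model with retention probability $q=0$, the setting of the original theorem. Section~\ref{sec:richer} allows $q>0$, and Remark~\ref{rem:p1} covers the endpoint $p=1$.} When $A$ holds the advantage, the expected next state is thus
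\begin{equation}\label{eq:T}
\T(x)=\bigl(p\,a_A+\epsilon(1-a_A),\ p\,a_B\bigr).
\end{equation}
This formula defines a map from all of $[0,1]^2$ to itself. The \emph{mean dynamics} follow $x(t+1)=\T(x(t))$ for as long as $A$ leads, and we will prove that it never loses the lead. As in the original theorem, fixed points are those at which $A$ holds the advantage, that is, solutions of $\T(x)=x$. The case where $B$ holds it is symmetric.

\section{Main Results}\label{sec:results}

\subsection{The Allocation Rule}

Our first result compares admissions at any two states, which may lie in different regimes.

\begin{lem}\label{lem:key}
For all $x,y\in[0,1]^2$, we have $\|a(x)-a(y)\|\le\|x-y\|$.
\end{lem}

The proof is in Appendix~\ref{app:key}. The idea is to move from the state with the smaller total to the state with the larger one, and to look at a group whose admissions do not fall. Competition has become no easier, so any gain must come from that group's own additional high types. Each of these brings at most one seat.

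\subsection{Affinity Advantage}

Each coordinate of $\T$ is an affine function of an admitted fraction, with slope $p-\epsilon$ or $p$. Lemma~\ref{lem:key} therefore makes $\T$ a contraction, and the main theorem reduces to locating one point.

\begin{thm}[{\citealp[Theorem~4]{pokharel2025}}]\label{thm:main}
Suppose that group $A$ holds the advantage $\epsilon>0$, and let $\tilde\epsilon=\frac{2\alpha(1-p)}{1-2\alpha}$. There is exactly one fixed point $x^*\in[0,1]^2$, and the mean dynamics converge to it from every state with $x_A>x_B$. Moreover:
\begin{enumerate}[label=\alph*)]
\item if $\epsilon\ge\tilde\epsilon$, then $x^*=\bigl(2\alpha(p-\epsilon)+\epsilon,\ 0\bigr)$, which is over-subscribed and has positive separation;
\item if $\epsilon<\tilde\epsilon$, then $x^*$ is under-subscribed and satisfies
\begin{align*}
x_A^*&>1-\min\left(\frac{2\alpha(1-p)}{\epsilon},\ \frac{(1-\alpha p)^2}{2(1-\alpha)\epsilon}\right),\\
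x_A^*-x_B^*&>\max\left(0,\ 2(1-\alpha)-\min\left(\frac{4\alpha(1-p)}{\epsilon},\ \frac{(1-\alpha p)^2}{(1-\alpha)\epsilon}\right)\right).
\end{align*}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. It also gives the rate
\begin{equation}\label{eq:rate}
\|x(t)-x^*\|\le\rho^t\,\|x(0)-x^*\|,\qquad \rho=\max(p,|p-\epsilon|)<1.
\end{equation}
For small advantages $\rho=p$, so this guarantee depends only on the efficacy of college.

\begin{remark}
Working with distances also avoids a step of the original argument that fails as written. The proof of Lemma~4 in \citet{pokharel2025} asserts that the total is non-increasing on the under-subscribed states with $x_A>x_B$ and $x_A\ge1-2\alpha(1-p)/\epsilon$. For $\alpha=0.3$, $p=0.9$ and $\epsilon=0.03$, the trajectory from $(0.5,0)$ lies in that region, and its first three totals are $0.5$, $0.554$ and $0.5546\ldots$. The statement of the theorem is unaffected.
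\end{remark}

\section{A Richer Transition Model}\label{sec:richer}

The general model of \citet{pokharel2025} has one more parameter. Every rejected high type, in either group, has an additional probability $q<p$ of remaining high. This requires $q+\epsilon\le1$. With $A$ holding the advantage, the expected next state becomes
\begin{equation}\label{eq:Tq}
\T^q_i(x)=\T_i(x)+q\max(x_i-a_i,0),\qquad i\in\{A,B\}.
\end{equation}
For $q,\epsilon>0$, they report numerical evidence that the fixed point is still unique and attracting with the same threshold, and they give the value in part a) below. Lemma~\ref{lem:key} proves these observations.

\begin{thm}\label{thm:q}
Let $0\le q<p<1$ and $0\le\epsilon\le1-q$. Then $\T^q$ is a contraction of $[0,1]^2$ with factor $\max(p,\,2q+\epsilon-p)<1$, and for $\epsilon>0$ it preserves the lead of group $A$. Its unique fixed point $x^*$ is as follows:
\begin{enumerate}[label=\alph*)]
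\item if $\epsilon\ge\tilde\epsilon$, then $x^*=\left(\frac{2\alpha(p-q-\epsilon)+\epsilon}{1-q},\ 0\right)$;
\item if $\epsilon<\tilde\epsilon$, then $x^*=\bigl(p(\alpha+d)+\epsilon(1-\alpha-d),\ p(\alpha-d)\bigr)$, where
\[
d=\frac{\epsilon(1-\alpha)^2}{1-p+\sqrt{(1-p)^2+\epsilon^2(1-\alpha)^2}}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:q}. Part b) gives a closed form for the fixed point that the original paper computes numerically. At $\epsilon=0$ it yields convergence to $(\alpha p,\alpha p)$ from every state, which is their Equal Advantage theorem (Theorem~2 there).

\section{Discussion and Conclusion}

The long-term behavior of the model rests on two facts: selection never enlarges the distance between two states, and type transitions shrink it. Neither fact involves the threshold $\tilde\epsilon$, which only determines the regime in which the fixed point lies.

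\paragraph{Limitations.} Like the original theorem, our results concern the mean dynamics. In a finite population, chance can pass the lead from one group to the other, and we do not estimate how often this happens. The proof of Lemma~\ref{lem:key} also uses that there are exactly two groups.

\appendix

\section{Proofs of Theoretical Results}\label{app:theory}

We use the fixed point theorem of \citet{banach1922}: a map from a non-empty complete metric space to itself with Lipschitz constant less than $1$ has exactly one fixed point, and its iterates converge to that point from every start.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $x$ and $y$ have totals $s$ and $r$. By symmetry, assume $s\ge r$. By (P1), the two coordinates of $a(x)-a(y)$ sum to zero, so one of them, say coordinate $i$, equals $\|a(x)-a(y)\|$. Using (P3) and then (P2),
\[
\|a(x)-a(y)\|=g_s(x_i)-g_r(y_i)\le g_s(x_i)-g_s(y_i)\le\|x-y\|.\tag*{$\square$}
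\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first two steps establish convergence to a unique fixed point, and the last two locate it.

\paragraph{Step 1: $\T$ is a contraction.} We have $\T=(\epsilon+(p-\epsilon)a_A,\ p\,a_B)$. By Lemma~\ref{lem:key}, $\T$ is Lipschitz with constant $\rho=\max(p,|p-\epsilon|)<1$. So it has a unique fixed point $x^*$, and its iterates satisfy \eqref{eq:rate}.

\paragraph{Step 2: Group $A$ keeps the lead.} If $x_A\ge x_B$, then $a_B\le a_A\le2\alpha$ by (P2) and (P1), so
\[
\T_A(x)-\T_B(x)=p(a_A-a_B)+\epsilon(1-a_A)\ge\epsilon(1-2\alpha)>0.
\]
From any state with $x_A>x_B$, the mean dynamics therefore follow $\T$ forever and converge to $x^*$. In the limit, $x_A^*-x_B^*\ge\epsilon(1-2\alpha)>0$.

\paragraph{Step 3: $x^*$ is over-subscribed exactly when $\epsilon\ge\tilde\epsilon$.} Put $m=2\alpha p+(1-2\alpha)\epsilon\in(0,1]$, and note that $m\ge2\alpha$ if and only if $\epsilon\ge\tilde\epsilon$. An over-subscribed state with $x_B=0$ has $a=(2\alpha,0)$, so $\T$ sends it to $(m,0)$. Hence, if $m\ge2\alpha$, then $(m,0)$ is fixed and equals $x^*$. This proves part a).

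Conversely, if $x^*$ is over-subscribed, then $x_B^*=p\,a_B\le p\,x_B^*$, so $x_B^*=0$. Thus $x^*=\T(x^*)=(m,0)$, and $m\ge2\alpha$.

\paragraph{Step 4: The bounds in part b).} Let $\epsilon<\tilde\epsilon$. By Step~3, $x^*$ has total $s<2\alpha$. Adding the two coordinates of $x^*=\T(x^*)$ gives $\epsilon(1-a_A)=s-2\alpha p$. By \eqref{eq:g}, the numbers $a_A-x_A^*$ and $a_B-x_B^*$ are positive, and they sum to $2\alpha-s$. Since $\epsilon\le1$,
\[
\epsilon(1-x_A^*)=\epsilon(1-a_A)+\epsilon(a_A-x_A^*)<(s-2\alpha p)+(2\alpha-s)=2\alpha(1-p).
\]
Therefore
\[
x_A^*>1-\frac{2\alpha(1-p)}{\epsilon}
\qquad\text{and}\qquad
x_A^*-x_B^*=2x_A^*-s>2(1-\alpha)-\frac{4\alpha(1-p)}{\epsilon}.
\]
The separation is also positive by Step~2. Finally, each minimum in part b) equals its first entry, because
\[
(1-\alpha p)^2=\bigl((1-\alpha)+\alpha(1-p)\bigr)^2\ge4\alpha(1-\alpha)(1-p).\tag*{$\square$}
\]

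\begin{remark}\label{rem:p1}
Theorem~\ref{thm:main} also holds at $p=1$, where $\tilde\epsilon=0$ and $m>2\alpha$. Step~2 still shows that $A$ keeps the lead, and $(m,0)$ is still fixed. Every image under $\T$ has total $2\alpha+\epsilon(1-a_A)\ge m$. So for $t\ge1$ we have $a_B(x(t))=x_B(t+1)\le(2\alpha/m)\,x_B(t)$. Hence $a(x(t))\to(2\alpha,0)$, and every orbit of $\T$ tends to $(m,0)$, which is thus the only fixed point.
\end{remark}

\section{Extension to the Setting with Type Retention}\label{app:q}

We prove Theorem~\ref{thm:q}, with $m$ as in Step~3 above.

\paragraph{Contraction and the lead.} Each coordinate of $\T^q$ is an average of probabilities, so $\T^q$ maps $[0,1]^2$ to itself. We can rewrite \eqref{eq:Tq} as
\[
\T^q_A=\epsilon+(p-q-\epsilon)a_A+q\max(x_A,a_A),\qquad
\T^q_B=(p-q)a_B+q\max(x_B,a_B).
\]
By Lemma~\ref{lem:key}, both $a_i$ and $\max(x_i,a_i)$ are $1$-Lipschitz in $x$. So $\T^q$ is Lipschitz with constant
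\[
\max(q+|p-q-\epsilon|,\ p)=\max(p,\ 2q+\epsilon-p),
\]
which is less than $1$ because $q+\epsilon\le1$ and $q<p<1$. The term added in \eqref{eq:Tq} is $q(1-2\alpha/s)x_i$ in the over-subscribed regime and $0$ otherwise. When $x_A\ge x_B$ it is at least as large for $A$ as for $B$, so the lower bound $\epsilon(1-2\alpha)$ of Step~2 still holds.

\paragraph{Over-subscribed regime.} Let $\epsilon\ge\tilde\epsilon$, and put
\[
z=2\alpha+\frac{m-2\alpha}{1-q}=\frac{2\alpha(p-q)+(1-2\alpha)\epsilon}{1-q}.
\]
The first expression gives $z\ge2\alpha$ and the second gives $z\le1$. Hence $\T^q(z,0)=(m+q(z-2\alpha),\,0)=(z,0)$, which proves part a).

\paragraph{Under-subscribed regime.} Let $0\le\epsilon<\tilde\epsilon$. Steps~1 and~3 remain valid at $\epsilon=0$, so $\T$ has an under-subscribed fixed point $x^*$, with total $s$. No high type is rejected there, so $x^*$ is also fixed by $\T^q$. Write $a(x^*)=(\alpha+d,\alpha-d)$. Then \eqref{eq:T} gives the stated expression for $x^*$ in terms of $d$, and so
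\[
s=2\alpha p+\epsilon(1-\alpha-d),\qquad x_A^*-x_B^*=2pd+\epsilon(1-\alpha-d).
\]
By \eqref{eq:g}, we have $d(2-s)=(1-\alpha)(x_A^*-x_B^*)$. Substituting yields
\[
2(1-p)\,d=\epsilon\bigl((1-\alpha)^2-d^2\bigr).
\]
If $\epsilon=0$, then $d=0$. If $\epsilon>0$, then $d>0$ by Step~2 and (P2), and the only positive root of this quadratic is the value in part b). \hfill$\square$

\end{document}
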